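# Global Convergence of a Modified BFGS Method with Unbounded Corrections on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified BFGS formula of Xiao and Ye contains a scalar correction $A_k$ computed from function values. We ask how wrong $A_k$ may be. The formula is a BFGS update followed by a space dilation along the step, with coefficient $\rho_k=1+A_k\|s_k\|^2/s_k^Ty_k$. For weak Wolfe-Powell steps on a convex function with locally Lipschitz gradient and bounded level set, we prove that convergence requires no upper bound on $|A_k|$. If $r_k>0$ is nonincreasing, the condition $|\rho_k|\ge r_k$ for large $k$, with all $\rho_k\ne0$, guarantees convergence if and only if $\sum r_k^2=\infty$. With exact gradients and a line search that uses only derivatives, the method also converges almost surely under any noise in the function values that has uniformly bounded conditional densities.

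**Key words** unconstrained optimization, BFGS method, space dilation, global convergence, noisy function values

## 1 Introduction

We study the problem
$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$
and write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $u_k=s_k/\|s_k\|$. The BFGS update of a positive definite matrix $B_k$ is
$$B_{k+1}^{\rm BFGS}=C_k+\frac{y_ky_k^T}{s_k^Ty_k},\qquad C_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}.\tag{1.2}$$
Here $C_k$ is positive semidefinite, and its kernel is spanned by $s_k$. In Reference [1], Wei, Li and Qi use the vector $y_k^*=y_k+A_ks_k$ with
$$A_k=\frac{2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k}{\|s_k\|^2},\tag{1.3}$$
and set
$$B_{k+1}=C_k+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k^*}.\tag{1.4}$$
In Reference [2], Xiao and Ye keep the original denominator,
$$B_{k+1}=C_k+\frac{y_k^*(y_k^*)^T}{s_k^Ty_k},\tag{1.5}$$
and prove global convergence for uniformly convex $f$.

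Formula (1.5) has a property that (1.4) lacks. Put
$$\rho_k=\frac{s_k^Ty_k^*}{s_k^Ty_k}=1+\frac{A_k\|s_k\|^2}{s_k^Ty_k},\qquad R_k=I+(\rho_k-1)u_ku_k^T.$$
Since $R_ky_k=y_k^*$ and $R_kC_kR_k=C_k$, formula (1.5) reads
$$B_{k+1}=R_kB_{k+1}^{\rm BFGS}R_k.\tag{1.6}$$
The matrix $R_k$ is a space dilation in the sense of Shor [3]. When $s_k^Ty_k>0$, the update is therefore positive definite for every real $A_k$, except the single value that gives $\rho_k=0$.

This raises a question: *does the method also converge when $A_k$ is essentially arbitrary?* Very large values of either sign arise naturally, because (1.3) divides any error in the function values by $\|s_k\|^2$. We study the question under the weak Wolfe-Powell (WWP) rule
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{1.7}$$
where $0<\delta<1/2$ and $\delta<\sigma<1$.

**Algorithm MBFGS with free corrections**

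Step 0 Take $x_0\in R^n$ and a symmetric positive definite $B_0$. Set $k=0$.

Step 1 If $g_k=0$, stop.

Step 2 Put $d_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\alpha_kd_k$, with any $\alpha_k>0$ satisfying (1.7).

Step 3 Take any real $A_k$ with $\rho_k\ne0$, and form $B_{k+1}$ by (1.5).

Step 4 Increase $k$ by one and return to Step 1.

For $A_k=0$, convergence on convex functions is Powell's theorem [4]. His argument compares the trace and the determinant of $B_k$. It was refined by Byrd and Nocedal [5], and Ding, Jin, Yang and Zhou [6] recently obtained from it an $O(1/k)$ rate. Convergence theorems for classes of modified updates are given in References [7, 8]. The closest earlier results concern the vector $y_k+A_ks_k$ itself. Li and Fukushima [9] use bounded shifts, chosen so as to cover nonconvex functions, and Yuan and Wei [10] use the positive part of (1.3) on convex functions.

All such proofs known to us control the size of the added rank-one matrix, so that ${\rm Tr}(B_k)=O(k)$. In the presence of bounded errors, Xie, Byrd and Nocedal [11] retain this control for BFGS by lengthening the differencing interval.

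With free corrections the trace can grow arbitrarily fast. We show that Powell's theorem survives nevertheless. If $f$ is convex, with locally Lipschitz gradient and bounded level set, then $f_k\to\min f$ whenever
$$\sum_{K=1}^\infty\Big(\prod_{k=0}^{K-1}\min\{1,\rho_k^2\}\Big)^{1/K}=\infty.\tag{1.8}$$
Thus only corrections close to the singular value can prevent convergence. For the same functions, both (1.4) and (1.5) converge for every sequence $A_k\ge0$.

Section 2 proves the convergence theorem. Section 3 shows that the resulting lower bound on $|\rho_k|$ is sharp and that no rate of convergence holds in this generality. It then treats noisy function values.

## 2 Global convergence analysis

We make two assumptions.

**Assumption 2.1** The function $f$ is convex on $R^n$, and $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.2** The function $f$ is differentiable, and $\nabla f$ is locally Lipschitz continuous.

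Let $f^*=\min f$, let $D$ be the diameter of $\Omega$, and let $G=\max_\Omega\|\nabla f\|$. Let $L\ge2G$ be a Lipschitz constant of $\nabla f$ on the set of points within distance 1 of $\Omega$. A run that stops has found a minimizer, so we consider infinite runs. Put $a_k=-g_k^Ts_k>0$.

**Lemma 2.1** Every sequence of descent steps satisfying (1.7) has
$$\sum a_k<\infty,\qquad s_k^Ty_k\ge(1-\sigma)a_k,\qquad\|y_k\|^2\le Ls_k^Ty_k,\tag{2.1}$$
$$y_k\to0,\qquad u_k^Tg_k\to0.\tag{2.2}$$

**Proof** The first two assertions follow from (1.7). For $x,x'\in\Omega$, put $y=\nabla f(x')-\nabla f(x)$. Bound $f(x'-y/L)$ from below by convexity at $x$, and from above by the Lipschitz condition at $x'$. This gives the standard inequality
$$\|y\|^2\le2L\,[f(x')-f(x)-\nabla f(x)^T(x'-x)].$$
Hence $\|y_k\|^2\le2La_k\to0$. Adding the inequality with $x$ and $x'$ interchanged completes (2.1). Finally, $(1-\sigma)a_k\le L\|s_k\|^2$, so $(u_k^Tg_k)^2=a_k^2/\|s_k\|^2\le La_k/(1-\sigma)$. ∎

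In the rest of this section, Step 3 may be any update of the form
$$B_{k+1}=C_k+w_kw_k^T,\qquad w_k=\omega_ku_k+z_k,\quad\omega_k\ne0,\quad z_k^Tu_k=0,\quad\|z_k\|^2\le Z,\tag{2.3}$$
where $Z$ is a constant. Such updates preserve positive definiteness. Formula (1.5) has $w_k=y_k^*/\sqrt{s_k^Ty_k}$. Since $A_k$ does not affect $z_k$, it satisfies (2.3) with $Z=L$.

Define
$$q_k=\frac1{g_k^TB_k^{-1}g_k},\qquad Q[k,K)=\sum_{k\le l<K}q_l,\qquad W[k,K)=\sum_{k\le l<K}\|w_l\|^2.$$
From $B_ks_k=-\alpha_kg_k$ we get
$$C_k=B_k-q_kg_kg_k^T,\qquad\alpha_k=q_ka_k,\qquad s_k^TB_ks_k=\alpha_ka_k.\tag{2.4}$$

The main task is to prove that $Q[0,K)=O(K)$ on a run that fails to converge. Usually this estimate is read off from the trace. Here the reason for it is that a large $\omega_k$ inflates the matrix only along $u_k$, which is nearly orthogonal to the gradient. Some direction of substantial descent therefore keeps a moderate curvature. We shall make this precise by induction on the number of eigenvalues that are not yet very large.

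Three elementary facts are needed. First, $C_ls_l=0$ implies $(x_{l+1}-p)^TC_l(x_{l+1}-p)=(x_l-p)^TC_l(x_l-p)$. Summing (2.3) and (2.4) therefore gives, for $p\in\Omega$ and $k\le m$,
$$(x_m-p)^TC_m(x_m-p)+\sum_{l=k}^mq_l\,[g_l^T(x_l-p)]^2\le(x_k-p)^TB_k(x_k-p)+D^2W[k,m).\tag{2.5}$$

Second, suppose that $\|v\|\le1$ and $g_k^Tv\ge\gamma>0$, and put $p=x_k-\gamma v/L$. Then $f(p)\le f_k-\gamma^2/(2L)$. Since $f_k$ decreases to a limit, convexity shows that, once $k$ is large enough in terms of $\gamma$,
$$p\in\Omega,\qquad g_l^T(x_l-p)\ge f_l-f(p)\ge\frac{\gamma^2}{4L}\quad\text{for all }l.\tag{2.6}$$

Third, the inequality $(a+b)^2\ge a^2/2-b^2$ gives
$$B_{l+1}\succeq C_l+\tfrac12\omega_l^2u_lu_l^T-z_lz_l^T.\tag{2.7}$$
The eigenvalues of $C_l+\frac12\omega_l^2u_lu_l^T$ are those of $C_l$, with $0$ replaced by $\omega_l^2/2$. Subtracting $z_lz_l^T$ increases none of the ordered eigenvalues, and lowers their sum by at most $Z$. We order eigenvalues as $\lambda_1\le\dots\le\lambda_n$ and put $\lambda_{n+1}=+\infty$.

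We now fix a run and examine sequences of late segments of it. Iteration indices, vectors and *scales* $\mu\ge1$ will depend on an auxiliary integer $\nu\to\infty$, and all the iteration indices tend to infinity with $\nu$. The symbols $O$, $o$ and $\liminf$ refer to $\nu$, and finitely many values of $\nu$ may be discarded. An estimate valid for every choice of $l=l(\nu)$ in an interval holds uniformly on that interval, since we may choose the worst $l$.

We say that $k$ is **open at scale $\mu$** if there are bounded vectors $v$ with
$$\liminf g_k^Tv>0,\qquad v^TB_kv=O(\mu).\tag{2.8}$$

**Lemma 2.2**

(a) If $k$ is open at scale $\mu$, then $\lambda_1(B_k)=o(\mu)$.

(b) If $v$ is bounded, $\liminf g_k^Tv>0$ and $v^TC_kv=O(\mu)$, then $k+1$ is open at scale $\mu$.

(c) If $k$ is open at scale $\mu$, $m\ge k$ and $W[k,m)=O(\mu)$, then $Q[k,m+1)=O(\mu)$ and $m+1$ is open at scale $\mu$.

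(d) If $k$ is open at scale $\mu$, $0\le m-k=O(\mu)$ and $Q[k,m)=O(\mu)$, then $m$ is open at scale $\mu$.

**Proof** (a) Since $C_k\succeq0$, we have $q_k(g_k^Tv)^2\le v^TB_kv$, so $q_k=O(\mu)$. By (2.2),
$$\lambda_1(B_k)\le u_k^TB_ku_k=q_k(u_k^Tg_k)^2=o(\mu).$$

(b) Let $v'=v-(u_k^Tv)u_k$. Then $g_{k+1}^Tv'=g_k^Tv+o(1)$ by (2.2), and
$$v'^TB_{k+1}v'=v^TC_kv+(z_k^Tv)^2=O(\mu).$$

(c) Rescale $v$ in (2.8) so that $\|v\|\le1$ and $g_k^Tv\ge\gamma$ for a fixed $\gamma>0$. Take $p$ as in (2.6). The right side of (2.5) is $O(\mu)$, so $Q[k,m+1)=O(\mu)$. Moreover, (b) applies at $m$ with the vector $x_m-p$.

(d) Let $F(B)=\sum_{i=1}^n\min\{\lambda_i(B),\mu\}$. By (2.4) and (2.7),
$$F(B_{l+1})\ge F(B_l)-G^2q_l+\min\{\omega_l^2/2,\mu\}-Z.$$
Since $0\le F(B_l)\le n\mu$, summation gives $\sum_{k\le l<m}\min\{\|w_l\|^2,\mu\}=O(\mu)$.

Cut $[k,m)$ into consecutive blocks, ending a block as soon as its sum of $\|w_l\|^2$ reaches $\mu$. Every block, except possibly the last, contributes at least $\mu$ to the preceding sum. Hence the number of blocks is bounded independently of $\nu$. Each block $[k',m']$ has $W[k',m')<\mu$, so we can apply (c) to the blocks in turn. ∎

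The induction involves the following two statements.

**$S(h)$, for $0\le h\le n$.** If $k$ is open at scale $\mu$, $0\le K-k=O(\mu)$ and $\lambda_{h+1}(B_k)/\mu\to\infty$, then $Q[k,K)=O(\mu)$.

**$T(h)$, for $1\le h\le n$.** If $k$ is open at scale $\mu$, $0<K-k=o(\mu)$ and $\lambda_h(B_l)\ge\mu$ for all $k<l<K$, then $Q[k,K)=O(\mu)$.

By Lemma 2.2(a), the hypotheses of $S(0)$ cannot hold, so $S(0)$ is true. Our goal is $S(n)$, which has no condition on the eigenvalues.

**Lemma 2.3** For $1\le h\le n$, $S(h-1)$ implies $T(h)$.

**Proof** Call a sequence $(k,K,\mu)$ *bad* if it satisfies the hypotheses of $T(h)$ and $Q[k,K)/\mu\to\infty$. If $T(h)$ fails, a bad sequence exists. Subsequences of bad sequences are bad. Also, if $(k,K,\mu)$ is bad, $l\ge k$ is open at scale $\mu$, and $Q[k,l)=O(\mu)$, then $(l,K,\mu)$ is bad.

The *type* of a bad sequence is the least $i\ge0$ with $\liminf\lambda_{i+1}(B_k)/\mu>0$. Choose a bad sequence of the least possible type $i$. Lemma 2.2(a) gives $i\ge1$. By Lemma 2.2(c), $(k+1,K,\mu)$ is bad, and $\lambda_h(B_{k+1})\ge\mu$. Hence $i\le h-1<n$.

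Let $m\in[k,K)$ be the first index with $W[k,m+1)\ge\mu$. It exists for large $\nu$, since otherwise Lemma 2.2(c) would give $Q[k,K)=O(\mu)$ along a subsequence. The same lemma shows that
$$Q[k,m+1)=O(\mu),\tag{2.9}$$
and that $(l,K,\mu)$ is bad for every choice of $l\in[k,m+1]$. In particular, $m+1<K$. The minimality of $i$ now gives
$$\max_{k\le l\le m+1}\lambda_i(B_l)=o(\mu).\tag{2.10}$$

We claim that along no subsequence are there indices $j\in[k,m]$ and bounded vectors $v$ with
$$\liminf g_j^Tv>0,\qquad v^TC_jv=o(\mu).\tag{2.11}$$
Otherwise, by Lemma 2.2(b), $j+1$ is open at scale $\mu'=v^TC_jv+K-k=o(\mu)$. Since $\lambda_h(B_{j+1})\ge\mu$, statement $S(h-1)$ gives $Q[j+1,K)=O(\mu')$. Together with (2.9), this contradicts badness, and the claim follows. We finish the proof by constructing such $j$ and $v$.

Let $\Lambda(B)=\lambda_1(B)+\dots+\lambda_i(B)$. Let $P_l$ be the orthogonal projector onto the span of $i$ orthonormal eigenvectors for the $i$ smallest eigenvalues of $C_l$. By (2.10), $\lambda_i(C_l)=o(\mu)$ for $l\in[k,m]$. The claim, applied to $P_lg_l$, therefore gives $\max_{k\le l\le m}\|P_lg_l\|\to0$. Ky Fan's minimum principle and (2.7) give, respectively,
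$$\Lambda(B_l)\le{\rm Tr}(P_lB_l)=\Lambda(C_l)+q_l\|P_lg_l\|^2,$$
$$\Lambda(B_{l+1})\ge\Lambda(C_l)+\min\{\omega_l^2/2,\lambda_{i+1}(C_l)\}-Z.$$
Summing, and using (2.9), (2.10) and $K-k=o(\mu)$, we obtain
$$\sum_{l=k}^m\min\{\omega_l^2/2,\lambda_{i+1}(C_l)\}=o(\mu).\tag{2.12}$$
On the other hand, $\sum_{l=k}^m\omega_l^2\ge\mu-Z(K-k)$. Hence there is a first $j\in[k,m]$ with $\lambda_{i+1}(C_j)<\omega_j^2/2$. By (2.12),
$$\lambda_{i+1}(C_j)=o(\mu),\qquad W[k,j)=o(\mu).\tag{2.13}$$

Subspaces of dimensions $n-i$ and $i+1$ intersect nontrivially. Thus there is a unit vector $v$ with
$$v^TB_kv\ge\lambda_{i+1}(B_k),\qquad v^TC_jv\le\lambda_{i+1}(C_j).$$
Since $C_j\succeq B_k-\sum_{l=k}^jq_lg_lg_l^T$, the definition of $i$ and (2.13) imply
$$\liminf\frac1\mu\sum_{l=k}^jq_l(g_l^Tv)^2>0.$$
By (2.9), after a possible change of the sign of $v$, there are $l\in[k,j]$ and a fixed $\gamma>0$ with $g_l^Tv\ge\gamma$.

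Put $v'=x_j-x_l+\gamma v/L$. Applying (2.6) to the point $x_l-\gamma v/L$ gives $g_j^Tv'\ge\gamma^2/(4L)$. Applying (2.5) on $[l,j]$ with $p=x_l$ gives
$$(x_j-x_l)^TC_j(x_j-x_l)\le D^2W[l,j)=o(\mu).$$
Since also $v^TC_jv=o(\mu)$, we have $v'^TC_jv'=o(\mu)$. Thus $j$ and the bounded vectors $v'$ satisfy (2.11), a contradiction. ∎

The next lemma concerns finite sequences and does not involve $\nu$.

**Lemma 2.4** Let $M\ge1$ and $t_k,\dots,t_{K-1}\ge0$. Suppose that $Q[l,l')\le M\tau$ whenever
$$k\le l<l'\le K,\qquad\tau\ge M(l'-l),\qquad t_l\le4\tau,\qquad t_j\ge\tau\ \text{ for }l<j<l'.\tag{2.14}$$
Then $Q[k,K)\le M\,[t_k+4M(K-k)]$.

**Proof** Put $t_K=0$. We prove $Q[l,K)\le M[t_l+4M(K-l)]$ by downward induction on $l$. The case $l=K$ is trivial. For $l<K$, put $\beta_j=t_l+4M(j-l)$, and let $m$ be the first index in $(l,K]$ with $t_m\le\beta_m/2$.

We first show, by induction on $j$, that $Q[l,j)\le M\beta_j/2$ for $l<j\le m$. Let $j'$ be the last index in $(l,j)$ with $t_{j'}<\beta_j/4$, or let $j'=l$ if there is none. The hypothesis with $\tau=\beta_j/4$ gives $Q[j',j)\le M\beta_j/4$. If $j'>l$, then $\beta_{j'}<2t_{j'}<\beta_j/2$, so $Q[l,j')\le M\beta_j/4$ by induction. This proves the assertion.

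Using it at $j=m$, together with the outer induction hypothesis, we get
$$Q[l,K)\le M\beta_m/2+M\,[\beta_m/2+4M(K-m)]=M\beta_K.\qquad∎$$

**Lemma 2.5** For $1\le h\le n$, $T(h)$ implies $S(h)$.

**Proof** Suppose that $(k,K,\mu)$ satisfies the hypotheses of $S(h)$ and, after passing to a subsequence, that $Q[k,K)/\mu\to\infty$. Put
$$\bar\mu=\sqrt{\mu\min\{Q[k,K),\lambda_{h+1}(B_k)\}}.$$
Decrease $K$ so that $Q[k,K-1)\le\bar\mu<Q[k,K)$. We still have $Q[k,K)/\mu\to\infty$.

By Lemma 2.2(d), every choice of $l\in[k,K)$ is open at scale $\bar\mu$. Moreover, $\lambda_{h+1}(B_l)\ge\lambda_{h+1}(B_k)-G^2\bar\mu$, so $\lambda_{h+1}(B_l)/\bar\mu\to\infty$. The vector witnessing openness is therefore within $o(1)$ of its projection onto the span of the first $h$ eigenvectors of $B_l$. Using this projection in (2.8), we see that $l$ is open at every scale $\tau$ for which $\lambda_h(B_l)=O(\tau)$.

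Set $t_k=\mu$, and set $t_l=\lambda_h(B_l)$ for $k<l<K$. We claim that the hypothesis of Lemma 2.4 holds for some fixed $M$ and all large $\nu$. Otherwise we could choose, for $M=1,2,\dots$, increasing values of $\nu$ and triples $(l,l',\tau)$ satisfying (2.14) with $Q[l,l')>M\tau$. Along this subsequence $l$ is open at scale $\tau$, because $t_l\le4\tau$. Also $l'-l=o(\tau)$, and $\lambda_h(B_j)\ge\tau$ for $l<j<l'$. This contradicts $T(h)$.

Lemma 2.4 now gives $Q[k,K)\le M[\mu+4M(K-k)]=O(\mu)$, a contradiction. ∎

**Lemma 2.6** If $\inf_k\|g_k\|>0$, there is a constant $M_1$ such that $Q[0,K)\le M_1K$ for all $K\ge1$.

**Proof** Lemmas 2.3 and 2.5 give $S(n)$. Take $K=\mu=\nu$, and let $k=k(\nu)\le\nu$ tend to infinity so slowly that $\|B_k\|+Q[0,k)\le\nu$. The vector $v=g_k$ shows that $k$ is open at scale $\mu$. Hence $Q[0,\nu)=Q[0,k)+Q[k,\nu)=O(\nu)$. ∎

It remains to bound the product of the step sizes from below. We adapt Powell's determinant estimate [4] so that it needs no bound on the trace. Put
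$$\eta_k=\min\Big\{1,\frac{s_k^TB_{k+1}s_k}{s_k^Ty_k}\Big\}.$$

**Lemma 2.7** There is $c_1>0$ such that $\prod_{k<K}\alpha_k\ge c_1^K\prod_{k<K}\eta_k$ for all $K\ge1$.

**Proof** Let $\Delta_k=\det B_k/\det(I+B_k)\in(0,1)$ and $\xi_k=(s_k^Tw_k)^2/s_k^Ty_k$, so that $\eta_k=\min\{1,\xi_k\}$. Update (2.3) is the BFGS update with $(s_k^Tw_k)w_k$ in place of $y_k$. The usual determinant formula, (2.1) and (2.4) give
$$\frac{\det B_{k+1}}{\det B_k}=\frac{(s_k^Tw_k)^2}{s_k^TB_ks_k}\ge\frac{(1-\sigma)\xi_k}{\alpha_k}.$$
Since $0\preceq C_k\preceq B_k$ and $\omega_k^2=\xi_ks_k^Ty_k/\|s_k\|^2\le L\xi_k$, we also have
$$\frac{\det(I+B_{k+1})}{\det(I+B_k)}\le1+\|w_k\|^2\le1+Z+L\xi_k.$$
Hence $\Delta_{k+1}/\Delta_k\ge c\,\eta_k/\alpha_k$, where $c=(1-\sigma)/(1+Z+L)$. Multiplying these inequalities proves the lemma with $c_1=c\Delta_0$. ∎

**Theorem 2.1** Let Assumptions 2.1 and 2.2 hold, let the steps satisfy (1.7), and let the updates satisfy (2.3). If
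$$\sum_{K=1}^\infty(\eta_0\eta_1\cdots\eta_{K-1})^{1/K}=\infty,\tag{2.15}$$
then $f_k\to f^*$ and $g_k\to0$.

**Proof** Suppose that $\lim f_k>f^*$. By convexity, $\|g_k\|\ge(f_k-f^*)/D$ is bounded away from zero. Use Lemmas 2.6 and 2.7, the identity $\alpha_k=q_ka_k$, and the inequality of arithmetic and geometric means. They give
$$(\eta_0\cdots\eta_{K-1})^{1/K}\le\frac{M_1}{c_1}(a_0\cdots a_{K-1})^{1/K}.$$
Carleman's inequality [12] states that $\sum_{K\ge1}(a_0\cdots a_{K-1})^{1/K}\le{\rm e}\sum_{k\ge0}a_k$ for nonnegative $a_k$. By (2.1), this contradicts (2.15). Thus $f_k\to f^*$, and $\|g_k\|^2\le2L(f_k-f^*)\to0$. ∎

**Corollary 2.1** Under Assumptions 2.1 and 2.2 and the WWP rule, $f_k\to f^*$ in each of the following cases.

(a) Formula (1.5) is used, all $\rho_k\ne0$, and (1.8) holds.

(b) Formula (1.5) is used, all $\rho_k\ne0$, and $|\rho_k|\ge r_k$ for large $k$, where $r_k>0$ is nonincreasing and $\sum r_k^2=\infty$.

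(c) Formula (1.4) or (1.5) is used, with arbitrary $A_k\ge0$.

**Proof** For (1.5) we have $\eta_k=\min\{1,\rho_k^2\}$, which gives (a). In case (b), the $K$th term of (2.15) is at least a fixed positive multiple of $\min\{1,r_K^2\}$. In case (c), $s_k^Ty_k^*\ge s_k^Ty_k$, so both formulas satisfy (2.3) with $Z=L$ and $\eta_k=1$. ∎

If $f$ is uniformly convex and $A_k$ is given by (1.3), then $\rho_k$ is bounded away from zero. Thus (b) contains the convergence theorem of Reference [2].

## 3 Examples and noisy function values

The first example shows that the condition $\sum r_k^2=\infty$ cannot be weakened.

**Theorem 3.1** Let $r_k>0$ and $\sum r_k^2<\infty$. Take
$$f(x)=\tfrac12x^T\begin{pmatrix}2&1\\1&2\end{pmatrix}x,\qquad x_0=(2,-1)^T,\qquad B_0=I,$$
and use exact line searches. There are corrections with $|\rho_k|=\min\{r_k,1/12\}$ for which Algorithm MBFGS has $\lim f_k>f^*$.

**Proof** Exact steps on a quadratic satisfy (1.7). Write $u(\varphi)=(\cos\varphi,\sin\varphi)^T$ and $u^\perp(\varphi)=u(\varphi+\pi/2)$. We show inductively that $s_k$ is parallel to $u(\varphi_k)$ with $|\varphi_k|\le\pi/6$, and that $f_{k+1}>0$. For $k=0$ this holds with $\varphi_0=0$ and $x_1=(1/2,-1)^T$.

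Give $\rho_k$ the sign of $\varphi_k$, taking it positive if $\varphi_k=0$. The vector $y_k^*$ is parallel to
$$\rho_k(2+\sin2\varphi_k)\,u(\varphi_k)+\cos2\varphi_k\;u^\perp(\varphi_k).$$
Since $B_{k+1}s_k=\rho_ky_k^*$ and $g_{k+1}^Ts_k=0$, we have $d_{k+1}^Ty_k^*=0$. We may therefore take
$$\varphi_{k+1}=\varphi_k-\psi_k,\qquad\psi_k=\arctan\frac{\rho_k(2+\sin2\varphi_k)}{\cos2\varphi_k}.$$
Here $|\psi_k|\le6|\rho_k|\le1/2<\pi/6$, and $\psi_k$ has the sign of $\rho_k$. Hence $|\varphi_{k+1}|\le\pi/6$.

The gradient $g_{k+1}$ is parallel to $u^\perp(\varphi_k)$, and the Hessian has eigenvalues 1 and 3. Therefore
$$f_{k+1}-f_{k+2}\le\tfrac12\|g_{k+1}\|^2\sin^2\psi_k\le3\psi_k^2f_{k+1}\le\tfrac34f_{k+1}.$$
This completes the induction. Since $\sum\psi_k^2<\infty$, we get $\lim f_k\ge f_1\prod_k(1-3\psi_k^2)>0=f^*$. ∎

Estimates based on the trace give rates of convergence [5, 6]. The second example shows that no rate can be added to Corollary 2.1.

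**Theorem 3.2** Let $\varepsilon_k>0$ tend to zero. For $f(x)=\|x\|^2/2$ on $R^2$, Algorithm MBFGS has a run with all $A_k\ge0$ such that $\|x_k\|>\varepsilon_k$ for infinitely many $k$.

**Proof** Take $1-\sigma$ times the exact step, which satisfies (1.7). Let $H_k=B_k^{-1}$, and let $v_k$ be a unit vector orthogonal to $u_k=-H_kx_k/\|H_kx_k\|$. The iteration becomes
$$x_{k+1}=x_k-(1-\sigma)(u_k^Tx_k)u_k,\qquad H_{k+1}=(v_k^TH_kv_k)\,v_kv_k^T+\theta_ku_ku_k^T,$$
where $\theta_k=(1+A_k)^{-2}$ can be any number in $(0,1]$. Start from $x_0=(1,1)^T$ and $B_0={\rm diag}(1,2)$.

Suppose that $x_k\ne0$ is not an eigenvector of $H_k$, as is true for $k=0$. Then $x_{k+1}$ has nonzero components along both $u_k$ and $v_k$. Hence it is not an eigenvector of $H_{k+1}$, provided that $\theta_k\ne v_k^TH_kv_k$.

Choose $m>k+1$ with $\varepsilon_m<|u_k^Tx_{k+1}|$, and first run the recursion with the limiting values $(\theta_k,\dots,\theta_{m-1})=(0,1,\dots,1)$. For $k<l\le m$, the matrix $H_l$ is then a positive multiple of $v_kv_k^T$, and
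$$v_k^Tx_l=\sigma^{l-k-1}v_k^Tx_{k+1}\ne0,\qquad u_k^Tx_l=u_k^Tx_{k+1}.$$
In particular, $H_lx_l\ne0$ and $\|x_m\|>\varepsilon_m$. By continuity, the last inequality persists for all nearby values of the $\theta_l$. Choose such values successively in $(0,1]$, with $\theta_l\ne v_l^TH_lv_l$. Then $x_m$ is not an eigenvector of $H_m$, and the construction can be repeated from $m$. ∎

Finally, we return to the correction (1.3). Suppose that gradients are exact, but that each $f_k$ in (1.3) is replaced by $f_k+e_k$. To keep these errors out of the line search, choose $\alpha_k$ by any measurable rule that uses only derivatives and ensures
$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le\delta g_k^Td_k.\tag{3.1}$$
Conditions of a similar kind are used by Hager and Zhang [13]. Such steps exist by the intermediate value theorem. They satisfy (1.7), because convexity gives $f_{k+1}-f_k\le g_{k+1}^Ts_k$.

**Theorem 3.3** Let Assumptions 2.1 and 2.2 hold, and let the steps and corrections be computed as just described.

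(a) Suppose that, for every $k$, the conditional law of $e_{k+1}$ given $e_0,\dots,e_k$ has a density bounded by a fixed constant $\kappa$. Then, almost surely, formula (1.5) keeps every $B_k$ positive definite, and either the run stops at a minimizer or $f_k\to f^*$.

(b) Suppose that the $e_k$ are independent, identically distributed and not almost surely constant. Then, almost surely, formula (1.4) fails to give a positive definite matrix at some finite iteration, unless the run has already reached a minimizer.

(c) If the computed $A_k$ is replaced by $\max\{A_k,0\}$, then for both formulas and every sequence of errors, either the run stops at a minimizer or $f_k\to f^*$.

**Proof** Put $b_k=f_k-f_{k+1}+g_{k+1}^Ts_k$. Convexity gives $0\le b_k\le s_k^Ty_k$, and direct substitution gives
$$s_k^Ty_k^*=2(b_k+e_k-e_{k+1}).\tag{3.2}$$

(a) Set $\rho_k=\eta_k=1$ after the run ends, if it does. The points $x_k$ and $x_{k+1}$ are determined by $e_0,\dots,e_k$. By (3.2), the event $|\rho_k|\le t$ confines $e_{k+1}$ to an interval of length $t\,s_k^Ty_k\le tLD^2$. Hence
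$$\Pr(|\rho_k|\le t)\le\kappa LD^2t\qquad(0<t<1).$$
It follows that almost surely all $\rho_k\ne0$, and that
$${\rm E}\log(1/\eta_k)=\int_0^\infty\Pr\big(|\rho_k|<\exp(-t/2)\big)\,dt\le2\kappa LD^2.$$
By Fatou's lemma, $\liminf_{K\to\infty}K^{-1}\sum_{k<K}\log(1/\eta_k)$ is almost surely finite. The terms of (2.15) then do not tend to zero, and Theorem 2.1 applies.

(b) Suppose that the run is infinite and that all its matrices are positive definite. Then $s_k^Ty_k^*=s_k^TB_{k+1}s_k>0$. By (3.2) and Lemma 2.1,
$$e_{k+1}-e_k<b_k\le D\|y_k\|\to0.$$
However, $\Pr(e_1-e_0>c)>0$ for some $c>0$. By the Borel-Cantelli lemma, almost surely $e_{2j+1}-e_{2j}>c$ for infinitely many $j$. The supposed event therefore has probability zero.

(c) This follows from Corollary 2.1(c). ∎

The errors in (a) need not be small, bounded, centered or independent. Independent Gaussian errors with any fixed mean and positive variance satisfy both (a) and (b). For such errors, the change of denominator from (1.4) to (1.5) turns almost sure breakdown into almost sure convergence, apart from runs that hit a minimizer exactly.

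## References

1. Wei Z, Li G, Qi L. New quasi-Newton methods for unconstrained optimization problems. Applied Mathematics and Computation, 2006, 175: 1156–1188.
2. Xiao Y, Ye H. A modified BFGS method with global convergence for unconstrained optimization problems. Guangxi Sciences, 2003, 10(4): 253–257, 261.
3. Shor N Z. Minimization Methods for Non-Differentiable Functions. Berlin: Springer, 1985.
4. Powell M J D. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings 9. Providence: AMS, 1976: 53–72.
5. Byrd R H, Nocedal J. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM Journal on Numerical Analysis, 1989, 26: 727–739.
6. Ding L, Jin Q, Yang J, Zhou B. On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.
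7. Yuan Y, Byrd R H. Non-quasi-Newton updates for unconstrained optimization. Journal of Computational Mathematics, 1995, 13(2): 95–107.
8. Al-Baali M, Khalfan H. A combined class of self-scaling and modified quasi-Newton methods. Computational Optimization and Applications, 2012, 52: 393–408.
9. Li D, Fukushima M. A modified BFGS method and its global convergence in nonconvex minimization. Journal of Computational and Applied Mathematics, 2001, 129: 15–35.
10. Yuan G, Wei Z. Convergence analysis of a modified BFGS method on convex minimizations. Computational Optimization and Applications, 2010, 47: 237–255.
11. Xie Y, Byrd R H, Nocedal J. Analysis of the BFGS method with errors. SIAM Journal on Optimization, 2020, 30: 182–209.
12. Hardy G H, Littlewood J E, Pólya G. Inequalities. 2nd ed. Cambridge: Cambridge University Press, 1952.
13. Hager W W, Zhang H. A new conjugate gradient method with guaranteed descent and an efficient line search. SIAM Journal on Optimization, 2005, 16: 170–192.
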